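\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Hi}{\mathrm{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tuck}[1]{[\![#1]\!]}
\DeclareMathOperator{\cross}{cross}
\DeclareMathOperator{\coef}{coef}
\DeclareMathOperator{\vol}{vol}

\title{Quasi-optimal index sets for Tucker-cross approximation\\ of function-valued tensors}
\author{Claude}
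\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies the Tucker-cross approximation of tensors of order $d\ge2$ with entries in a Hilbert space. Its known error bound is a first-order expansion near a tensor of low rank. We prove a bound with no remainder and no smallness assumption. For every tensor $\A$, every $\B\ne0$ of Tucker rank $(r_1,\dots,r_d)$, and every $1\le p\le\infty$, one can select at most $r_k$ indices in mode $k$ so that the unmodified Tucker-cross approximation of $\A$ has $\ell_p$ error at most $CK\|\A-\B\|_{\ell_p}$. Here $C$ is polynomial in the ranks for fixed $d$, and $K$ is the product of the $d-1$ largest Nikolskii constants of the mode spaces of $\B$. The tensor size enters only through $K$, and $K=1$ for $p=\infty$. For fixed ranks $r_k\ge2$ and a Hilbert space of dimension at least $r_1\cdots r_d$, examples show that the order of $K$ cannot be improved. Weighting the sampled fibers removes $K$. The proof rests on a pruning algorithm that bounds the singular values of all unfoldings of the core from below simultaneously.
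\end{abstract}

\section{Introduction}

Solving a PDE with $d$ parameters on a Cartesian parameter grid produces a tensor $\A\in\Hi^{n_1\times\cdots\times n_d}$ over a Hilbert space $\Hi$, at the cost of one solve per entry. Budzinskiy, Kazeev, and Olshanskii \cite{BKO} obtain a reduced-order model from its \emph{Tucker-cross approximation} $\cross(\A,I)$. The core of this approximation is the subtensor at index sets $I=(I_1,\dots,I_d)$. Its factors are fitted by least squares to the fibers that pass through the core.

The approximation guarantee in \cite[\S3.3]{BKO} concerns $\A=\B+\E$ and index sets at which the subtensor of $\B\neq0$ has the same Tucker rank as $\B$. It reads
\begin{equation}\label{eq:old}
\|\B-\cross(\A,I)\|_{\ell_2}\le\Big[\gamma_1+\sum_{k=2}^d(\gamma_k+1)\prod_{l<k}\gamma_l^{(c)}\Big]\|\E\|_{\ell_2}+O(\|\E\|_{\ell_2}^2),
\end{equation}
where $\gamma_k=\gamma_k^{(r)}+\gamma_k^{(c)}+3\gamma_k^{(r)}\gamma_k^{(c)}$, and $\gamma_k^{(r)},\gamma_k^{(c)}\ge1$ are the conditioning constants \eqref{eq:gamma}. This estimate has two limitations. First, the remainder is under control only when $\E$ is small compared with the singular values of the core, which requires a spectral gap. Second, the constant grows with the grid. For the $n\times\cdots\times n$ tensor of ones and one index per mode, it exceeds $3n^{d-1/2}$.

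We show that suitably chosen index sets remove the first limitation, and we determine how much of the second is unavoidable. Let $d\ge2$ and $1\le p\le\infty$. Let $\B\ne0$ have Tucker rank $(r_1,\dots,r_d)$ and mode spaces $\V_k\subseteq\F^{n_k}$, and put $r=\max_kr_k$. Define
\begin{equation}\label{eq:K}
\kappa_k=\max_{0\ne v\in\V_k}\frac{n_k^{1/p}\|v\|_{\ell_\infty}}{\|v\|_{\ell_p}},\qquad
K=\max_k\prod_{l\ne k}\kappa_l,\qquad
C_{d,r}=3^d(2r)^{d(d+5)/2}.
\end{equation}
The \emph{Nikolskii constant} $\kappa_k$ lies in $[1,n_k^{1/p}]$. For $p=2$, the number $\kappa_k^2/r_k$ is the usual coherence of $\V_k$. Our main result, Theorem~\ref{thm:main}, states that \emph{every} $\A$ has index sets with $|I_k|\le r_k$ such that
\begin{equation}\label{eq:new}
\|\A-\cross(\A,I)\|_{\ell_p}\le C_{d,r}\,K\,\|\A-\B\|_{\ell_p}.
\end{equation}
Thus the approximation is quasi-optimal independently of the grid in the maximum norm, and also in $\ell_2$ relative to tensors $\B$ of bounded coherence. Three further results accompany \eqref{eq:new}.
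\begin{itemize}
\item For fixed ranks $r_k\ge2$ and $\dim\Hi\ge r_1\cdots r_d$, the factor $K$ is sharp (Theorem~\ref{thm:lower}). On an $n\times\cdots\times n$ grid, the worst-case quasi-optimality constant of the best index sets then has exact order $n^{(d-1)/p}$ (Corollary~\ref{cor:order}).
\item With suitable index sets and one positive weight per selected index, a weighted fit to the same kind of samples satisfies \eqref{eq:new} with $K$ replaced by $1$ (Theorem~\ref{thm:weighted}).
\item For prescribed index sets as in \eqref{eq:old} with $|I_k|=r_k$, the first-order constant can always be lowered, and is at most $(d+1)\prod_k\gamma_k^{(c)}$ (Theorem~\ref{thm:fixed}).
\end{itemize}

Inequality \eqref{eq:new} is an existence statement: the index sets depend on $\A$, $\B$, and $p$, and the first stage of their selection uses all of $\A-\B$. We do not claim that the power of $r$ in $C_{d,r}$ is optimal. For $p=\infty$ and $\dim\Hi\ge2$, it cannot be smaller than $d$ (Proposition~\ref{prop:rank}).

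\subsection{Outline}
Section~\ref{sec:matrix} treats the matrix case and collects three lemmas on row selection. Section~\ref{sec:fixed} recalls the Tucker-cross approximation and sharpens \eqref{eq:old}. Section~\ref{sec:prune} presents the pruning algorithm, which is the main new ingredient. Section~\ref{sec:main} proves \eqref{eq:new}, the lower bounds, and the weighted version, and applies the result to reduced-order modeling.

\subsection{Relation to prior work on Tucker-cross approximation}
For scalar tensors, the approximation goes back to Caiafa and Cichocki \cite{CC} and is also called Chidori CUR. Cai, Hamm, Huang, and Needell \cite{CHHN} bound its error with rank-truncated pseudoinverses, assuming that the least nonzero singular values of the noiseless core exceed eight times the noise on the core. In \cite[Remark~3.8]{CHHN} they raise the problem of a bound in terms of the best approximation. Estimates that depend on singular spectra and on the geometry of the index sets appear in \cite{CWW}. Function-valued matrices are analyzed in \cite{Bud}, and Huang \cite{Hua} computes the derivative of rank-truncated matrix CUR. To our knowledge, no bound of the form \eqref{eq:new} was known for the unmodified approximation of arbitrary tensors of order $d\ge3$.

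Size-independent guarantees are available for other constructions. For scalar matrices, cross approximation attains the factor $(r+1)^2$ in the maximum norm \cite{GT} and $r+1$ in the Frobenius norm \cite{ZO}; these are better than \eqref{eq:new} in that special case. Tensor trains are treated in \cite{Osi}. Tucker approximations with fibers as factors and a separately constructed core are studied in \cite{OST,Gor,CK}. Zhang, Fornace, and Lindsey \cite{ZFL} keep a subtensor as the core, but compute the factors from the whole tensor. In \eqref{eq:new}, the approximant is determined by the sampled fibers alone.

\subsection{Related work on index selection}
Our one-mode tools are variants of known ones. Lemma~\ref{lem:threshold} is a strong rank-revealing selection in the spirit of \cite{GE}, with a threshold deciding the rank as in \cite{SG}. Lemma~\ref{lem:weighted} adapts an idea of Chierichetti et al.\ \cite[\S3.1]{Chi}, who divide columns by their errors before maximizing a volume. Zhang \cite{Zha} stabilizes a related completion scheme by rotating the samples and trimming them. Our pruning only deletes indices, so the core remains a subtensor and the approximation formula is unchanged.

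\section{Row selection in function-valued matrices}\label{sec:matrix}

Let $\Hi$ be a Hilbert space over $\F\in\{\mathbb R,\mathbb C\}$, and let $[n]=\{1,\dots,n\}$. For an array $X$ with $N$ entries in $\Hi$ or $\F$, set
\[
\|X\|_{\ell_p}=\Big(\sum_i\|X(i)\|^p\Big)^{1/p},\qquad \|X\|_{L_p}=N^{-1/p}\|X\|_{\ell_p},
\]
with the usual change for $p=\infty$. The spectral norm is written $\|\cdot\|_{2\to2}$. For a matrix $Y$, let $\|Y\|_{p,2}$ be the $L_p$ norm of the vector of row norms $\|Y(i,:)\|_{\ell_2}$. Deleting columns does not increase this norm, and for a scalar matrix $F$,
\begin{equation}\label{eq:mixed}
\|Y\|_{p,2}\le\sum_j\|Y(:,j)\|_{L_p},\qquad \|FY\|_{p,2}\le\|F\|_{p,2}\|Y\|_{\ell_2}.
\end{equation}

\subsection{Least-squares coefficients}
Let $C\in\Hi^{n\times q}$ and $G\in\Hi^{m\times q}$. Regard $G^{\mathsf T}$ as an operator $\F^m\to\Hi^q$ and define
\[
\coef(C,G)=\big[(G^{\mathsf T})^\dagger C^{\mathsf T}\big]^{\mathsf T}\in\F^{n\times m}.
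\]
The rows of $\coef(C,G)\,G$ are the orthogonal projections of the rows of $C$ onto the row span of $G$. For $\sigma>0$, we call $G$ \emph{$\sigma$-regular} if $\|z^{\mathsf T}G\|_{\ell_2}\ge\sigma\|z\|_{\ell_2}$ for all $z\in\F^m$. This holds trivially when $G$ has no rows.

\begin{lemma}\label{lem:ls}
Let $W=\coef(C,G)$ and $L\in\F^{n\times m}$. Then $\|(W-L)G\|_{p,2}\le\|C-LG\|_{p,2}$. If $G$ is $\sigma$-regular, then also $\|W-L\|_{p,2}\le\sigma^{-1}\|C-LG\|_{p,2}$.
\end{lemma}
\begin{proof}
Each row of $(W-L)G$ is the orthogonal projection of the corresponding row of $C-LG$ onto the row span of $G$. Both inequalities therefore hold row by row.
\end{proof}

\subsection{Two maximum-volume principles}

\begin{lemma}\label{lem:threshold}
Let $Y$ be a function-valued matrix with at most $m$ rows, and let $s>0$. There exist a possibly empty set $I$ of rows and a scalar matrix $M$ such that $Y(I,:)$ is $s$-regular and
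\[
\|M\|_{\ell_2}\le m,\qquad \|Y-MY(I,:)\|_{\ell_2}\le ms.
\]
\end{lemma}
\begin{proof}
Let $\vol(I)$ be the square root of the Gram determinant of the rows in $I$, with $\vol(\emptyset)=1$. Let $\delta(i,I)$ be the distance from row $i$ to the span of these rows. Then $\vol(I\cup\{i\})=\vol(I)\,\delta(i,I)$ for $i\notin I$. Put $\tau=s\sqrt m$, choose $I$ to maximize $\vol(I)/\tau^{|I|}$ over all subsets, and let $M=\coef(Y,Y(I,:))$. Comparison with the empty set shows that $\vol(I)>0$.

Adding a row does not increase the objective, so $\delta(i,I)\le\tau$ for all $i$. This gives the residual bound. Deleting $j\in I$ does not increase it either, so $\delta(j,I\setminus\{j\})\ge\tau$. Hence
\[
\|z^{\mathsf T}Y(I,:)\|_{\ell_2}\ge\tau\max_j|z_j|\ge s\|z\|_{\ell_2}.
\]
Finally, for $i\notin I$ and $j\in I$ we have $\delta(i,I\setminus\{j\})\ge|M(i,j)|\,\delta(j,I\setminus\{j\})$. Exchanging $j$ for $i$ thus multiplies the volume by at least $|M(i,j)|$, so $|M(i,j)|\le1$. The rows of $M$ indexed by $I$ form an identity matrix, and $\|M\|_{\ell_2}\le m$ follows.
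\end{proof}

\begin{lemma}\label{lem:weighted}
Let $\V\subseteq\F^n$ be a subspace of dimension $r\ge1$. Let $x\in[0,\infty)^n$ and $t>0$ satisfy $\|x\|_{L_p}\le t$. There exist $J\subseteq[n]$ with $|J|=r$ and a basis $\{f_j\}_{j\in J}$ of $\V$ such that $f_j(j')=\delta_{jj'}$ for $j,j'\in J$ and
\[
\big(x(j)+t\big)\|f_j\|_{L_p}\le2t,\qquad j\in J.
\]
\end{lemma}
\begin{proof}
Let the columns of $V\in\F^{n\times r}$ span $\V$, and put $w(i)=x(i)+t$. Choose $J$ with $|J|=r$ to maximize $|\det V(J,:)|/\prod_{j\in J}w(j)$, and let $f_j$ be the columns of $VV(J,:)^{-1}$. Cramer's rule and maximality give $|f_j(i)|\le w(i)/w(j)$. Therefore $w(j)\|f_j\|_{L_p}\le\|w\|_{L_p}\le2t$.
\end{proof}

\section{Cross approximation at prescribed index sets}\label{sec:fixed}

\subsection{Tucker-cross approximation}
Throughout, $d\ge2$. The rows of the unfolding $\A_{(k)}$ are indexed by the $k$th index of $\A$, and its columns by the remaining indices. The mode product is defined by $(\A\times_kF)_{(k)}=F\A_{(k)}$, and we abbreviate
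\[
\tuck{\G;F}=\tuck{\G;F_1,\dots,F_d}=\G\times_1F_1\times_2\cdots\times_dF_d.
\]
The Cauchy--Schwarz inequality bounds the entry of $\tuck{\G;F}$ at $(i_1,\dots,i_d)$ in norm by $\|(F_k\G_{(k)})(i_k,:)\|_{\ell_2}\prod_{l\ne k}\|F_l(i_l,:)\|_{\ell_2}$. Consequently,
\begin{equation}\label{eq:product}
\|\tuck{\G;F}\|_{L_p}\le\|F_k\G_{(k)}\|_{p,2}\prod_{l\ne k}\|F_l\|_{p,2}\le\|\G\|_{\ell_2}\prod_l\|F_l\|_{p,2}.
\end{equation}
We will also use the identity
\begin{equation}\label{eq:telescope}
\tuck{\G;W}-\tuck{\G;F}=\sum_{k=1}^d\tuck{\G;W_1,\dots,W_{k-1},W_k-F_k,F_{k+1},\dots,F_d}.
\end{equation}

The \emph{Tucker rank} of $\B$ is $(r_1,\dots,r_d)$, where $r_k$ is the dimension of the row span of $\B_{(k)}$. For $\B\ne0$, we can write $\B_{(k)}=V_kY_k$, where $V_k\in\F^{n_k\times r_k}$ has orthonormal columns and $Y_k$ has linearly independent rows. The \emph{mode space} $\V_k$ is the column span of $V_k$. If a matrix $P$ fixes every vector of $\V_k$, then $\B\times_kP=\B$.

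For $I_k\subseteq[n_k]$, write $I=(I_1,\dots,I_d)$ and $I_{-k}=\prod_{l\ne k}I_l$. The Tucker-cross approximation of \cite[\S3.2]{BKO} is
\begin{equation}\label{eq:cross}
\cross(\A,I)=\tuck{\G;W},\qquad \G=\A(I),\qquad W_k=\coef\big(\A_{(k)}(:,I_{-k}),\G_{(k)}\big).
\end{equation}
If the core is empty, the approximation is zero; Remark~\ref{rem:empty} shows that this case can be avoided. We need one result from \cite[\S\S3.1--3.2]{BKO}: every $\B\ne0$ has index sets with $|I_k|=r_k$ such that $\B(I)$ has the Tucker rank of $\B$, and then $\cross(\B,I)=\B$.

\subsection{Approximation guarantee}
Suppose that $\B(I)$ has the same Tucker rank as $\B\ne0$. The constants in \eqref{eq:old} are norms of pseudoinverses of submatrices of singular vectors. Equivalently,
\begin{equation}\label{eq:gamma}
\gamma_k^{(c)}=\|V_k(I_k,:)^\dagger\|_{2\to2},\qquad
\gamma_k^{(r)}=\max_y\frac{\|y\|_{\ell_2}}{\|y(I_{-k})\|_{\ell_2}},
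\end{equation}
where $y\ne0$ runs over the row span of $\B_{(k)}$. Put $\Gamma=\prod_k\gamma_k^{(c)}$ and $F_k=V_kV_k(I_k,:)^\dagger$.

Since $V_k(I_k,:)$ has full column rank, the map $P_k:v\mapsto F_kv(I_k)$ is a projector onto $\V_k$ of norm $\|F_k\|_{2\to2}=\gamma_k^{(c)}$. As for any nonzero projector in a Hilbert space, $\|\mathrm{Id}-P_k\|_{2\to2}\le\|P_k\|_{2\to2}$. For $\A=\B+\E$ we have
\[
\tuck{\A(I);F}-\B=\tuck{\E;P},\qquad
\A_{(k)}(:,I_{-k})-F_k\A(I)_{(k)}=(\mathrm{Id}-P_k)\E_{(k)}(:,I_{-k}).
\]
It follows that
\begin{equation}\label{eq:reference}
\|\tuck{\A(I);F}-\B\|_{\ell_2}\le\Gamma\|\E\|_{\ell_2},\qquad
\|\A_{(k)}(:,I_{-k})-F_k\A(I)_{(k)}\|_{\ell_2}\le\gamma_k^{(c)}\|\E\|_{\ell_2}.
\end{equation}

\begin{theorem}\label{thm:fixed}
Let $\B\ne0$ and $\B(I)$ both have Tucker rank $(r_1,\dots,r_d)$, and let $|I_k|=r_k$ for all $k$. As $\E\to0$ with $\B$ and $I$ fixed,
\[
\|\B-\cross(\B+\E,I)\|_{\ell_2}\le\Big[\Gamma+\sum_{k=1}^d\gamma_k^{(r)}\gamma_k^{(c)}\Big]\|\E\|_{\ell_2}+O(\|\E\|_{\ell_2}^2).
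\]
The bracket is at most $(d+1)\Gamma$.
\end{theorem}
\begin{proof}
Use the notation of \eqref{eq:cross} with $\A=\B+\E$. The $k$th term of \eqref{eq:telescope} has the unfolding $(W_k-F_k)\G_{(k)}Q_k^{\mathsf T}$, where $Q_k=W_1\otimes\cdots\otimes W_{k-1}\otimes F_{k+1}\otimes\cdots\otimes F_d$. For small $\E$, the rows of every $\G_{(k)}$ are linearly independent. Hence the factors $W_l$ and the numbers
\[
\rho_k=\max_{\|z\|_{\ell_2}=1}\frac{\|z^{\mathsf T}\G_{(k)}Q_k^{\mathsf T}\|_{\ell_2}}{\|z^{\mathsf T}\G_{(k)}\|_{\ell_2}}
\]
are Lipschitz functions of $\E$ near $0$. Lemma~\ref{lem:ls} and \eqref{eq:reference} give
\[
\|\B-\cross(\A,I)\|_{\ell_2}\le\Big[\Gamma+\sum_k\rho_k\gamma_k^{(c)}\Big]\|\E\|_{\ell_2}.
\]
At $\E=0$ we have $W_l=F_l$. Then $y=z^{\mathsf T}\G_{(k)}Q_k^{\mathsf T}=z^{\mathsf T}\B_{(k)}(I_k,:)$ runs over the row span of $\B_{(k)}$ as $z$ runs over $\F^{r_k}$, and $y(I_{-k})=z^{\mathsf T}\G_{(k)}$. At $\E=0$, therefore, $\gamma_k^{(r)}=\rho_k\le\|Q_k\|_{2\to2}=\Gamma/\gamma_k^{(c)}$. Both claims follow.
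\end{proof}

The constant in \eqref{eq:old} is at least $\Gamma+3\sum_k\gamma_k^{(r)}\gamma_k^{(c)}$, so the new one is always smaller. It is also nearly attained. Let $\B$ be the $n\times\cdots\times n$ tensor of ones, let $I_k=\{1\}$, and add $t$ to the core entry. Then $(n-1)^d$ entries of the approximation equal $(1+t)^{1-d}$. The first-order constant is thus at least $(d-1)(n-1)^{d/2}$, while Theorem~\ref{thm:fixed} gives $(d+1)n^{d/2}$.

\begin{remark}\label{rem:blowup}
At prescribed index sets the remainder cannot be dropped; compare \cite[Example~1]{Hua}. For $t>0$ and $0<\delta\le1$, take
\[
\A=\begin{bmatrix}1&0&0\\0&t\delta&t\\0&t&0\end{bmatrix},\qquad \B=\operatorname{diag}(1,0,0),\qquad I_1=I_2=\{1,2\}.
\]
All constants \eqref{eq:gamma} equal $1$ and $\|\E\|_{\ell_2}\le\sqrt3\,t$, yet the approximation has the entry $t/\delta$ at $(3,3)$. The example also shows why a first-order bound needs a condition such as $|I_k|=r_k$.
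\end{remark}

\section{Pruning the index sets}\label{sec:prune}

The large error in Remark~\ref{rem:blowup} comes from a small singular value of the core. Lemma~\ref{lem:threshold} removes such singular values from one unfolding. Deleting indices in one mode, however, deletes columns of the other unfoldings and may create new small singular values there. We prevent this by lowering the threshold geometrically from each mode to the next.

\begin{algo}[Pruning]\label{alg:prune}
The input is a function-valued tensor $\T$ indexed by $J_1\times\cdots\times J_d$, an integer $m$ with $1\le|J_k|\le m$ for all $k$, and a threshold $\sigma>0$. Set $\T_0=\T$. For $k=1,\dots,d$:
\begin{enumerate}
\item Apply Lemma~\ref{lem:threshold} to $(\T_{k-1})_{(k)}$ with $s=s_k:=(2m)^{d-k}\sigma$, obtaining $I_k\subseteq J_k$ and $M_k$.
\item Set $\T_k=\T(I_1,\dots,I_k,J_{k+1},\dots,J_d)$.
\end{enumerate}
The output is $I=(I_1,\dots,I_d)$.
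\end{algo}

By construction, the residuals $\Delta_k=\T_{k-1}-\T_k\times_kM_k$ satisfy
\begin{equation}\label{eq:delta}
\|\Delta_k\|_{\ell_2}\le ms_k,\qquad\text{and}\qquad\|M_k\|_{\ell_2}\le m.
\end{equation}

\begin{lemma}\label{lem:prune}
Every unfolding of $\G=\T(I)$ is $\sigma$-regular, and $\|\T-\tuck{\G;M}\|_{\ell_2}\le(2m)^d\sigma$.
\end{lemma}
\begin{proof}
We show by induction on $k$ that $(\T_k)_{(l)}$ is $s_k$-regular for all $l\le k$. For $l=k$, this is Lemma~\ref{lem:threshold}. For $l<k$, let $z$ be a unit vector indexed by $I_l$. The induction hypothesis, the identity $\T_{k-1}=\T_k\times_kM_k+\Delta_k$, and \eqref{eq:delta} yield
\[
2ms_k=s_{k-1}\le\|\T_{k-1}\times_lz^{\mathsf T}\|_{\ell_2}\le m\|\T_k\times_lz^{\mathsf T}\|_{\ell_2}+ms_k.
\]
Hence $\|\T_k\times_lz^{\mathsf T}\|_{\ell_2}\ge s_k$. The case $k=d$ is the first claim. For the second, write
\[
\T-\tuck{\G;M}=\sum_{k=1}^d\Delta_k\times_1M_1\times_2\cdots\times_{k-1}M_{k-1}.
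\]
By \eqref{eq:delta}, its norm is at most $\sum_km^ks_k=(2^d-1)m^d\sigma$.
\end{proof}

In particular, either all the sets $I_k$ are empty or none is. The next theorem shows that after pruning, the least-squares factors can replace any factors that nearly reproduce the sampled fibers. We allow arbitrary matrices $C_k$ in place of the fibers, so as to cover the weighted case later.

\begin{theorem}\label{thm:stable}
Let $I$ be the output of Algorithm~\ref{alg:prune} for $(\T,m,\sigma)$, and let $\G=\T(I)$. Suppose that $C_k\in\Hi^{n_k\times J_{-k}}$ and $F_k\in\F^{n_k\times J_k}$ satisfy
\[
\|F_k\|_{p,2}\le\lambda_k,\qquad\|C_k-F_k\T_{(k)}\|_{p,2}\le\lambda_k\sigma,\qquad k\in[d].
\]
Then the factors $W_k=\coef(C_k(:,I_{-k}),\G_{(k)})$ satisfy
\[
\|\tuck{\T;F}-\tuck{\G;W}\|_{L_p}\le2^d(2m)^{d(d+1)/2}\,\sigma\prod_k\lambda_k.
\]
\end{theorem}
\begin{proof}
Put $L_k=F_kM_k$ and $\beta_k=(2m)^{d-k+1}\lambda_k$. By \eqref{eq:product} and Lemma~\ref{lem:prune},
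\begin{equation}\label{eq:first}
\|\tuck{\T;F}-\tuck{\G;L}\|_{L_p}\le(2m)^d\sigma\prod_k\lambda_k\le\sigma\prod_k\beta_k.
\end{equation}
This proves the theorem if the core is empty. Otherwise, decompose
\[
C_k(:,I_{-k})-L_k\G_{(k)}=(C_k-F_k\T_{(k)})(:,I_{-k})+F_k\big[\T_{(k)}(:,I_{-k})-M_k\G_{(k)}\big].
\]
The matrix in square brackets consists of columns of $(\Delta_k)_{(k)}$. By \eqref{eq:mixed} and \eqref{eq:delta},
\[
\|C_k(:,I_{-k})-L_k\G_{(k)}\|_{p,2}\le\lambda_k\sigma+\lambda_kms_k\le\sigma\beta_k.
\]
Since $\G_{(k)}$ is $\sigma$-regular, Lemma~\ref{lem:ls} gives
\[
\|(W_k-L_k)\G_{(k)}\|_{p,2}\le\sigma\beta_k,\qquad\|W_k-L_k\|_{p,2}\le\beta_k.
\]
Moreover, $\|L_k\|_{p,2}\le m\lambda_k\le\beta_k/2$, and so $\|W_k\|_{p,2}\le3\beta_k/2$. Apply \eqref{eq:telescope} with $L$ in place of $F$, and bound its $k$th term by the first inequality in \eqref{eq:product}:
\[
\|\tuck{\G;W}-\tuck{\G;L}\|_{L_p}\le\sigma\prod_l\beta_l\sum_{k=1}^d\Big(\frac32\Big)^{k-1}\Big(\frac12\Big)^{d-k}\le\Big(\frac32\Big)^d\sigma\prod_l\beta_l.
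\]
Add \eqref{eq:first}, and use $1+(3/2)^d\le2^d$ and $\prod_l\beta_l=(2m)^{d(d+1)/2}\prod_l\lambda_l$.
\end{proof}

As a first consequence, any index sets admitted in \eqref{eq:old} contain subsets with a remainder-free bound. Finding them requires only the core and an upper bound on the noise.

\begin{corollary}\label{cor:pruned}
Let $\A=\B+\E$, and let $\B\ne0$ and $\B(J)$ both have Tucker rank $(r_1,\dots,r_d)$. Let $\Gamma$ be computed at $J$, let $m=\max_k|J_k|$, and let $\sigma>\|\E\|_{\ell_2}$. The output $I$ of Algorithm~\ref{alg:prune} for $(\A(J),m,\sigma)$ satisfies $|I_k|\le r_k$ and
\[
\|\B-\cross(\A,I)\|_{\ell_2}\le2^d(2m)^{d(d+2)/2}\,\Gamma\sigma.
\]
\end{corollary}
\begin{proof}
By \eqref{eq:reference} at $J$, Theorem~\ref{thm:stable} applies with $p=2$, $C_k=\A_{(k)}(:,J_{-k})$, and $\lambda_k=(m/n_k)^{1/2}\gamma_k^{(c)}$. Passing from $L_2$ to $\ell_2$ bounds the error by $[1+2^d(2m)^{d(d+1)/2}m^{d/2}]\Gamma\sigma$, which implies the estimate. By Lemma~\ref{lem:prune}, $\B(I)_{(k)}$ is $(\sigma-\|\E\|_{\ell_2})$-regular. Its $|I_k|$ rows are therefore independent, and $|I_k|\le r_k$.
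\end{proof}

\section{Quasi-optimal cross approximation}\label{sec:main}

\subsection{Approximation guarantee for arbitrary tensors}
The factor $\Gamma$ accounts for perturbations concentrated on the selected fibers. We now choose the indices so as to avoid such concentration, and then prune them.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $1\le p\le\infty$, and $\A,\B\in\Hi^{n_1\times\cdots\times n_d}$, where $\B\ne0$ has Tucker rank $(r_1,\dots,r_d)$. Let $r=\max_kr_k$, and let $K$ and $C_{d,r}$ be given by \eqref{eq:K}. There exist $I_k\subseteq[n_k]$ with $0\le|I_k|\le r_k$ such that
\[
\|\A-\cross(\A,I)\|_{\ell_p}\le C_{d,r}\,K\,\|\A-\B\|_{\ell_p}.
\]
\end{theorem}
\begin{proof}
It suffices to prove the inequality in $L_p$. Put $\E=\A-\B$ and $\varepsilon=\|\E\|_{L_p}$. The case $\varepsilon=0$ is the exactness result recalled after \eqref{eq:cross}, so assume $\varepsilon>0$.

\textbf{1. Selection.} For $k=1,\dots,d$, we construct a set $J_k$ with $|J_k|=r_k$ and a basis $\{f_{k,j}\}_{j\in J_k}$ of $\V_k$ by Lemma~\ref{lem:weighted}. Write $\omega_k(j)=\|f_{k,j}\|_{L_p}$.

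For $S\subseteq[d]$ and $j\in J_S=\prod_{l\in S}J_l$, let $\omega(j)=\prod_{l\in S}\omega_l(j_l)$. Let $\E[j]$ be the subarray obtained by fixing the indices of the modes in $S$ at $j$; its $L_p$ norm is normalized by its own number of entries. For $S=\emptyset$ there is a single $j$, with $\omega(j)=1$ and $\E[j]=\E$. Define
\[
\Theta_k=\sum_{S\subseteq[k]}\ \sum_{j\in J_S}\omega(j)\|\E[j]\|_{L_p}.
\]
This number depends only on the first $k$ selections, and $\Theta_k\ge\Theta_0=\varepsilon$.

Suppose that the first $k-1$ selections have been made. For $i\in[n_k]$, set
\[
x(i)=\sum_{S\subseteq[k-1]}\ \sum_{j\in J_S}\omega(j)\|\E[j,i]\|_{L_p},
\]
where $\E[j,i]$ also has its $k$th index fixed at $i$. The $L_p$ norm of $i\mapsto\|\E[j,i]\|_{L_p}$ is $\|\E[j]\|_{L_p}$, so Minkowski's inequality gives $\|x\|_{L_p}\le\Theta_{k-1}$. Lemma~\ref{lem:weighted} with $t=\Theta_{k-1}$ now provides $J_k$ and a basis with
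\[
\omega_k(i)\le2,\qquad\omega_k(i)\,x(i)\le2\Theta_{k-1},\qquad i\in J_k.
\]
Hence $\Theta_k=\Theta_{k-1}+\sum_{i\in J_k}\omega_k(i)x(i)\le(1+2r)\Theta_{k-1}$, and
\begin{equation}\label{eq:theta}
\Theta:=\Theta_d\le(3r)^d\varepsilon.
\end{equation}

\textbf{2. Interpolation errors.} Let $F_k$ have the columns $f_{k,j}$, and put
\[
\T=\A(J),\qquad C_k=\A_{(k)}(:,J_{-k}),\qquad D_k=C_k-F_k\T_{(k)}.
\]
Since $F_kv(J_k)=v$ for $v\in\V_k$, we have $\A-\tuck{\T;F}=\E-\tuck{\E(J);F}$. The tensor $\tuck{\E(J);F}$ is the sum of $\E(j)\otimes f_{1,j_1}\otimes\cdots\otimes f_{d,j_d}$ over $j\in J_{[d]}$. The terms $S=\emptyset$ and $S=[d]$ of $\Theta$ therefore give
\begin{equation}\label{eq:interp}
\|\A-\tuck{\T;F}\|_{L_p}\le\varepsilon+\sum_{j\in J_{[d]}}\omega(j)\|\E(j)\|_{\Hi}\le\Theta.
\end{equation}
Likewise, the column of $D_k$ at $j\in J_{-k}$ is $\E[j]-\sum_{i\in J_k}f_{k,i}\,\E[j,i]$. The terms $S=[d]\setminus\{k\}$ and $S=[d]$ give
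\begin{equation}\label{eq:fibers}
\sum_{j\in J_{-k}}\omega(j)\|D_k(:,j)\|_{L_p}\le\Theta.
\end{equation}

\textbf{3. Pruning.} For $i\in J_l$ we have $1=f_{l,i}(i)\le\kappa_l\,\omega_l(i)$. Thus $\omega(j)\ge1/K$ in \eqref{eq:fibers}, and \eqref{eq:mixed} yields
\[
\|D_k\|_{p,2}\le K\Theta,\qquad\|F_k\|_{p,2}\le2r.
\]
Apply Theorem~\ref{thm:stable} with $m=r$, $\lambda_k=2r$, and $\sigma=K\Theta/(2r)$. It gives sets $I_k\subseteq J_k$, and the tensor $\tuck{\G;W}$ in that theorem is exactly $\cross(\A,I)$. Together with \eqref{eq:interp}, this shows that
\[
\|\A-\cross(\A,I)\|_{L_p}\le\Theta+2^d(2r)^{d(d+3)/2-1}K\Theta\le2^d(2r)^{d(d+3)/2}K\Theta.
\]
By \eqref{eq:theta}, the right-hand side is at most $C_{d,r}K\varepsilon$.
\end{proof}

\begin{remark}\label{rem:empty}
The index sets can be made nonempty at the cost of a factor $2$. If the core is empty, the theorem bounds $\|\A\|_{\ell_p}$. It is then enough to find, for $\A\ne0$, a one-entry core whose approximation $\X$ satisfies $\|\X\|_{\ell_p}\le\|\A\|_{\ell_p}$. For $p=\infty$, take an entry of largest norm. For $p<\infty$, let $\mu(i)=\|\A(i)\|_{\Hi}^p/\|\A\|_{\ell_p}^p$, and let $\mu_k(i)$ be the sum of $\mu$ over the mode-$k$ fiber through $i$. For the core $\A(i)\ne0$, the Cauchy--Schwarz inequality gives
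\[
\|\X\|_{\ell_p}^p\big/\|\A\|_{\ell_p}^p\le\mu(i)^{1-d}\prod_k\mu_k(i).
\]
By Han's inequality \cite{Han}, the entropies of the $d$ marginals of $\mu$ on $d-1$ coordinates sum to at least $d-1$ times the entropy of $\mu$. The logarithm of the right-hand side thus has nonpositive $\mu$-average, and some $i$ has the required property.
\end{remark}

\subsection{Lower bounds}
The fit in \eqref{eq:cross} treats all sampled fibers equally, although one may represent a small part of the tensor and another a large part. An error on the first is then passed to the second. This makes the factor $K$ necessary.

\begin{theorem}\label{thm:lower}
Let $1\le p\le\infty$, $R=r_2\cdots r_d\ge2$, and $\dim\Hi\ge r_1R$. Partition each $[n_k]$ into $r_k$ nonempty blocks, with all blocks of $[n_1]$ of size at least two. Let $q_kn_k$ be the smallest block size in mode $k$. There exist $\B$ of Tucker rank $(r_1,\dots,r_d)$ with $\kappa_k=q_k^{-1/p}$, and $\A\ne\B$, such that all index sets with $|I_k|\le r_k$ satisfy
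\[
\|\A-\cross(\A,I)\|_{\ell_p}\ge\frac{\kappa_2\cdots\kappa_d}{2R}\,\|\A-\B\|_{\ell_p}.
\]
If $q_1=\max_kq_k$, the numerator equals $K$.
\end{theorem}
\begin{proof}
Number the blocks in each mode so that the first is a smallest one. Let $b(i)$ be the tuple of block numbers of $i=(i_1,\dots,i_d)$. Choose orthonormal vectors $h_b\in\Hi$, one for each tuple, and set $\B(i)=h_{b(i)}$. Then $\V_k$ consists of the vectors that are constant on blocks, and $\kappa_k=q_k^{-1/p}$.

Let $s:[n_1]\to\{-1,1\}$ take each value on at least a third of every block. Let $\chi(i)=1$ if $i_2,\dots,i_d$ all lie in their first blocks, and $\chi(i)=0$ otherwise. For $0<t<1/2$, define
\[
\A(i)=\big(1+t\,s(i_1)\chi(i)\big)h_{b(i)},\qquad\text{so that}\qquad\|\A-\B\|_{L_p}=\frac{t}{\kappa_2\cdots\kappa_d}.
\]
There are finitely many choices of $I$. It thus suffices to show, for each of them, that $\X=\cross(\A,I)$ satisfies $\|\A-\X\|_{L_p}\ge t/(2R)$ for all small $t$.

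Suppose that some $I_k$ misses a block. All entries of $\X$ lie in the span of the core entries, and some entry of $\A$ is orthogonal to this span. The error is then at least $\frac12(n_1\cdots n_d)^{-1/p}$, which suffices.

Otherwise, every $I_k$ has exactly one index in each block, and the rows of each $\G_{(k)}$ are nonzero and mutually orthogonal. For $l\ge2$, the tensor $\A$ depends on $i_l$ only through its block, so $W_l$ is the indicator matrix of the blocks.

In mode $1$, let $i_1^*$ be the selected index in the block of $i_1$, and write $s=s(i_1)$ and $s^*=s(i_1^*)$. Row $i_1$ of $\A_{(1)}(:,I_{-1})$ is orthogonal to all rows of $\G_{(1)}$ except row $i_1^*$. Exactly one of its $R$ entries has $\chi=1$. Its only nonzero coefficient is therefore
\[
w=\frac{(1+ts)(1+ts^*)+R-1}{(1+ts^*)^2+R-1}=1+\frac{t(s-s^*)}{R}+O(t^2).
\]
Since $\X(i)=w\,\A(i_1^*,i_2,\dots,i_d)$, we obtain
\[
\A(i)-\X(i)=\Big[t(s-s^*)\Big(\chi(i)-\frac1R\Big)+O(t^2)\Big]h_{b(i)}.
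\]
Here $|\chi(i)-1/R|\ge1/R$, and $|s-s^*|=2$ for at least a third of all entries. Hence $\|\A-\X\|_{L_p}\ge2t/(3R)-O(t^2)$.
\end{proof}

Fix $\Hi$, $p$, the sizes, and the ranks. Let $\Lambda$ be the least constant such that every $\A$ satisfies
\[
\min_{|I_k|\le r_k}\|\A-\cross(\A,I)\|_{\ell_p}\le\Lambda\inf_{\B}\|\A-\B\|_{\ell_p},
\]
where $\B$ runs over the tensors of Tucker rank at most $(r_1,\dots,r_d)$ componentwise.

\begin{corollary}\label{cor:order}
Let $n_1=\min_kn_k$. Then $\Lambda\le C_{d,r}(n_2\cdots n_d)^{1/p}$. If moreover $n_1\ge2r_1$, $2\le r_l\le n_l$ for $l\ge2$, and $\dim\Hi\ge r_1\cdots r_d$, then
\[
\frac{(n_2\cdots n_d)^{1/p}}{2r_2\cdots r_d}\le\Lambda\le C_{d,r}(n_2\cdots n_d)^{1/p}.
\]
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:main} and $\kappa_k\le n_k^{1/p}$; for $\B=0$, take empty index sets. For the lower bound, apply Theorem~\ref{thm:lower} with a singleton block in each mode $l\ge2$.
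\end{proof}

A polynomial dependence on the rank is necessary even when $K=1$.

\begin{proposition}\label{prop:rank}
Let $p=\infty$ and $\dim\Hi\ge2$, and let $r_k=r$ and $n_k=r+1$ for all $k$. Then $\Lambda\ge r^d-1$.
\end{proposition}
\begin{proof}
Let $h_1,h_2$ be orthonormal, and let $v_1,\dots,v_r$ be a basis of the vectors in $\F^{r+1}$ with zero sum. Put $\B=h_1\otimes\sum_av_a^{\otimes d}$, and obtain $\A$ by adding $th_2$ to every entry. Then $\|\A-\B\|_{\ell_\infty}=t$.

If some $|I_k|<r$, the $h_1$-component of the approximation has mode-$k$ rank less than $r$. The error is then bounded below independently of $t$. Otherwise, $\B(I)$ has Tucker rank $(r,\dots,r)$, because any $r$ coordinates determine a vector with zero sum. As $t\to0$, each $W_k$ converges to the corresponding factor for $\B$, whose unselected row is $(-1,\dots,-1)$. At the entry with no selected index, the $h_2$-component of the error is therefore $t\,(1-(-r)^d+o(1))$.
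\end{proof}

\subsection{Weighted cross approximation}
The factor $K$ is caused by the equal weighting of the fibers, and it can be removed without changing the sampling pattern. Given positive weights $\omega_k(j)$ for $j\in I_k$, let $\Omega_k=\operatorname{diag}(\omega_k(j))$ and $\Omega_{-k}=\bigotimes_{l\ne k}\Omega_l$. Define
\[
\cross_\omega(\A,I)=\tuck{\G;W^\omega},\qquad \G=\A(I),\qquad
W_k^\omega=\coef\big(\A_{(k)}(:,I_{-k})\,\Omega_{-k},\ \G_{(k)}\Omega_{-k}\big).
\]
This formula reads the same entries as \eqref{eq:cross} and reduces to it for unit weights.

\begin{theorem}\label{thm:weighted}
Under the assumptions of Theorem~\ref{thm:main}, there exist index sets with $0\le|I_k|\le r_k$ and positive weights such that
\[
\|\A-\cross_\omega(\A,I)\|_{\ell_p}\le C_{d,r}\|\A-\B\|_{\ell_p}.
\]
\end{theorem}
\begin{proof}
If $\A=\B$, use unit weights. Otherwise, keep steps 1 and 2 of the proof of Theorem~\ref{thm:main}, and take the numbers $\omega_k(j)$, $j\in J_k$, defined there as weights. Set
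\[
\widetilde\T=\tuck{\T;\Omega_1,\dots,\Omega_d},\qquad\widetilde C_k=C_k\Omega_{-k},\qquad\widetilde F_k=F_k\Omega_k^{-1}.
\]
Then $\tuck{\widetilde\T;\widetilde F}=\tuck{\T;F}$. The columns of $\widetilde F_k$ have unit $L_p$ norm, so $\|\widetilde F_k\|_{p,2}\le r$. By \eqref{eq:mixed} and \eqref{eq:fibers},
\[
\|\widetilde C_k-\widetilde F_k\widetilde\T_{(k)}\|_{p,2}=\|D_k\Omega_{-k}\|_{p,2}\le\Theta.
\]
Apply Theorem~\ref{thm:stable} to these data with $m=r$, $\lambda_k=2r$, and $\sigma=\Theta/(2r)$, obtaining $I$, $\widetilde\G$, and $\widetilde W_k$. Restrict the weights to $I$. The rows of $\widetilde\G_{(k)}=\Omega_k\G_{(k)}\Omega_{-k}$ are independent by Lemma~\ref{lem:prune}, so uniqueness of the least-squares coefficients gives $\widetilde W_k\Omega_k=W_k^\omega$. Thus $\tuck{\widetilde\G;\widetilde W}=\cross_\omega(\A,I)$. The final estimate in the proof of Theorem~\ref{thm:main} now holds with $K$ replaced by $1$.
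\end{proof}

\subsection{Reduced-order modeling}
Let $\eta:[0,1]^d\to\Hi$ be a parameter-to-solution map, and let $\A$ contain its values on a Cartesian grid. Choose univariate interpolation basis functions that are nonnegative and sum to one, such as hat functions. Let $\Pi\X$ denote the resulting tensor-product interpolant of a tensor $\X$. The reduced-order model of \cite{BKO} is $\hat\eta=\Pi\cross(\A,I)$. Define
\[
e_r(\eta)=\inf_g\ \sup_\alpha\|\eta(\alpha)-g(\alpha)\|_{\Hi},
\]
where $g$ runs over $\Hi\otimes\mathbb U_1\otimes\cdots\otimes\mathbb U_d$, and the $\mathbb U_k$ run over all spaces of univariate functions of dimension at most $r$.

\begin{corollary}\label{cor:rom}
For every bounded $\eta$, every $r\ge1$, and every grid with basis functions as above, there exist index sets with $|I_k|\le r$ such that
\[
\sup_\alpha\|\eta(\alpha)-\hat\eta(\alpha)\|_{\Hi}\le\sup_\alpha\|\eta(\alpha)-(\Pi\A)(\alpha)\|_{\Hi}+C_{d,r}\,e_r(\eta).
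\]
\end{corollary}
\begin{proof}
The grid values of any admissible $g$ form a tensor of Tucker rank at most $(r,\dots,r)$. The upper bound of Corollary~\ref{cor:order} with $p=\infty$ gives index sets with $\|\A-\cross(\A,I)\|_{\ell_\infty}\le C_{d,r}e_r(\eta)$. Each value of $\Pi\X$ is a convex combination of entries of $\X$, so the triangle inequality completes the proof.
\end{proof}

The first term is the error of interpolation on the full grid, and the second does not depend on the grid. For fixed $d$, exponential decay of $e_r(\eta)$ therefore gives exponential decay of the reduction error, uniformly under grid refinement. Once the index sets are known, the model requires at most $r^{d-1}\sum_kn_k$ PDE solves. Our results do not determine when the rook pivoting used in \cite{BKO} finds such index sets.

\end{document}
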